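\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defo}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gW}{\mathcal{W}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\law}{law}

\title{A Rigidity Perspective on Diffusion-Based Generative Models:\\
Learned Lipschitz Inference Needs Depth Linear in the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

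\begin{abstract}
A generative diffusion paired with a learned inference diffusion is an infinitely deep variational autoencoder.
\citet{huang2021} make this precise by proving that the evidence lower bound (ELBO) of its $L$-layer discretization converges as $L\to\infty$.
With the usual fixed noising process, discretization costs about $d/L$ nats in dimension $d$, and one may hope that learning the inference process improves this order.
We show that for Lipschitz networks it does not.
For arbitrary Lipschitz generative and inference drifts and well-conditioned position-independent noise, the expected ELBO falls short of the negative entropy of the data by at least $c\,\gW^2/L-d/L^2$.
Here $\gW$ is the Wasserstein distance from the data to the nearest Gaussian, and $c$ depends on neither the dimension nor the data.
For an explicit family of smooth data distributions, the optimal shortfall is $\Theta(d/L)$ for all $d$ and $L$.
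The proof shows that each layer pays for the strain of its velocity field, and that the marginals of the model satisfy a dimension-free Korn inequality.
\end{abstract}

\section{Introduction}

Depth is what allows a variational autoencoder (VAE) with Gaussian layers to describe non-Gaussian data.
When the layers are small steps of a diffusion, the reverse of each Gaussian step is nearly Gaussian, so the encoder and the decoder can nearly agree.
Diffusion models \citep{sohl2015,ho2020,song2021} use this fact with a fixed linear encoder.

\citet{huang2021} let both directions be learned.
They derive a continuous-time ELBO for a general pair of stochastic differential equations (SDEs), and show that a Markovian inference SDE can make it tight.
They also prove that it is the limit of the ELBOs of hierarchical VAEs with $L$ layers.
This consistency theorem gives no rate, and they leave other discretization schemes open.

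For a fixed linear encoder the rate is well understood.
The loss from discretization is of order $d/L$, up to factors that depend on the range of noise levels \citep{benton2024,reeves2025}.
The factor $d$ has a simple source: such an encoder treats the coordinates separately, so on product data the losses add up.
That argument fails for a learned encoder, which can couple all the coordinates and choose its own path from the data to the prior.

In this paper we prove that the order $d/L$ survives this freedom when the networks are Lipschitz.
We first show that a layer loses ELBO in proportion to the squared \emph{strain}, that is, the symmetric part of the Jacobian, of the difference between its two drifts (Section~\ref{sec:strain}).
We then prove a \emph{Korn inequality} for the marginals of the generative model: a vector field with small strain is close to an affine one, with a constant independent of $d$ (Section~\ref{sec:korn}).
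A model whose ELBO is too good can therefore move its Gaussian prior only by a nearly affine map.
This gives a lower bound for every data distribution, which we match with an example (Section~\ref{sec:depth}).

\paragraph{Notation:}
We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.
For a random array $Z$, we set $\|Z\|_2^2=\E\|Z\|_F^2$ and $\Var Z=\|Z-\E Z\|_2^2$.
The Jacobian is $(\nabla f)_{jk}=\partial_kf_j$, and $\Sym A=(A+A^\top)/2$.
$W_2$ is the quadratic Wasserstein distance, and $G$ is a standard normal vector.
The letter $C$ denotes constants that may change from line to line.
Unless stated otherwise, they depend only on the regularity parameter $K\ge1$ introduced below.

\section{Background}
\label{sec:background}

Normalize the time horizon to $1$.
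The generative and inference SDEs of \citet{huang2021} are
\[
\mathrm{d}X=\mu\dd t+\sigma\dd B_t
\qquad\text{and}\qquad
\mathrm{d}Y=(-\mu+\sigma a)\dd s+\sigma\dd\hat B_s ,
\]
where $s=1-t$, the matrix $\sigma$ depends on time only, and $\mu$ and $a$ are learned.
Their continuous-time ELBO $\gE^\infty$ equals the log-likelihood exactly when $a=\sigma^\top\nabla\log p$, where $p$ is the marginal density of $X$ (their Theorem~4).

Let $h=1/L$.
We study hierarchical VAEs with the following decoder $P$ and encoder $Q$, both viewed as laws of $(X_0,\dots,X_L)$:
\begin{align}
P:&\quad X_0\sim\gN(0,\sigma_*\sigma_*^\top), & X_{i+1}&=X_i+h\,\mu_i(X_i)+\sqrt h\,\sigma_i\xi_i, \label{eq:dec}\\
Q:&\quad X_L\sim q, & X_i&=X_{i+1}+h\,b_i(X_{i+1})+\sqrt h\,\hat\sigma_i\epsilon_i. \label{eq:enc}
\end{align}
Here $q$ is the data density on $\R^d$, and the noises are independent standard normal vectors.
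We write $p_i$ for the law of $X_i$ under $P$, and $\gE^L(x)$ for the ELBO at a data point $x$.

The Euler--Maruyama scheme takes $\mu_i$ and $\sigma_i$ to be $\mu$ and $\sigma$ at time $t=ih$.
It takes $b_i$ and $\hat\sigma_i$ to be $-\mu+\sigma a$ and $\sigma$ at time $t=(i+1)h$.
For this scheme, Theorem~5 of \citet{huang2021} states that $\gE^L\to\gE^\infty$ when the coefficients have four bounded derivatives and $\sigma$ is nondegenerate.
We need only one derivative.

\begin{defo}[\textbf{Regular model}]
\label{def:regular}
The model \eqref{eq:dec}--\eqref{eq:enc} is \emph{$K$-regular} if, for every $i$:
\begin{enumerate}
\item[(i)] $\mu_i$ and $b_i$ are $K$-Lipschitz, and $|\mu_i(0)|,|b_i(0)|\le K\sqrt d$;
\item[(ii)] $\sigma_*,\sigma_i,\hat\sigma_i$ and their inverses have norm at most $K$, and $|\hat\sigma_i-\sigma_i|\le Kh$.
\end{enumerate}
\end{defo}

No relation between different layers is assumed.
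The drifts may be retrained for each $L$, may be ReLU networks, and may be the increments of a higher-order integrator.
Other horizons, and unequal steps of comparable size, are absorbed into $K$.

We measure a model by its \emph{deficit}
\begin{equation}
\Delta:=\E_q[\log q-\gE^L]=\KL(Q\|P)=\KL(q\|p_L)+\E_q[\log p_L-\gE^L],
\label{eq:deficit}
\end{equation}
the sum of the modeling error and the variational gap.
Training by the ELBO minimizes $\Delta$.
We measure the data by
\[
\gW(q):=\inf_{m,\ \Sigma\succeq0}W_2\big(q,\gN(m,\Sigma)\big).
\]
Marginals of a Gaussian are Gaussian.
So if $q_1,\dots,q_d$ are the marginals of $q$ in any orthonormal basis, then
\begin{equation}
\gW^2(q)\ge\sum_{j=1}^d\gW^2(q_j).
\label{eq:marginals}
\end{equation}
Thus $\gW^2$ is at least of order $d$ whenever a constant fraction of the coordinates are bounded away from being Gaussian, whether or not they are independent.
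Our question is:
\emph{how many layers does a small deficit require when both drifts are learned?}

\section{The strain of a stochastic layer}
\label{sec:strain}

Consider one layer with $\sigma_i=\hat\sigma_i=I$, and write $x=X_i$ and $y=X_{i+1}$.
The matrix of mixed derivatives of $\log(\mathrm{d}Q/\mathrm{d}P)$ in $x$ and $y$ is $\nabla b(y)-\nabla\mu(x)^\top$.
If $\Delta=0$, it vanishes, and hence $\Sym\nabla(\mu-b)=0$.
We need a quantitative version of this observation.
A layer cannot resolve structure finer than its own noise, so we smooth at that scale:
\[
Sf(z):=\E f(z+\sqrt h\,G).
\]

\begin{thm}[\textbf{Strain bound}]
\label{thm:strain}
Let $0<h\le1$, and let $\mu,b:\R^d\to\R^d$ be $K$-Lipschitz.
Let $y$ be a random vector and $x=y+hb(y)+\sqrt h\,\epsilon$, where $\epsilon$ is standard normal and independent of $y$.
Assume $\|\mu(x)\|_2,\|b(y)\|_2\le K\sqrt d$, and set
\[
\kappa=\E\,\KL\big(\law(y\mid x)\,\big\|\,\gN(x+h\mu(x),hI)\big),
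\qquad w=S(\mu-Sb).
\]
Then
\begin{equation}
\E\|\Sym\nabla w(y)\|_F^2\le C\big(\kappa/h^2+hd\big).
\label{eq:strain}
\end{equation}
Moreover, $w$ is $2K$-Lipschitz, $|w-(\mu-b)|\le3K\sqrt{hd}$ everywhere, and
\begin{equation}
\|\nabla w(z)-\nabla w(z')\|_F\le2Kh^{-1/2}|z-z'|.
\label{eq:tame}
\end{equation}
\end{thm}

The proof, like all the others, is in Appendix~\ref{app:proofs}.
It evaluates one quadratic statistic in two ways, first using that $x$ is exactly Gaussian given $y$, and then using that $y$ is nearly Gaussian given $x$.
The law of $y$ need not be smooth.

\begin{rmk}[\textbf{Change of measure}]
The left side of \eqref{eq:tame} is a Frobenius norm, yet the constant does not involve $d$.
This lets us move \eqref{eq:strain} from the marginals of the encoder to those of the decoder at a cost of order $\Delta/h$.
That is also the order of the average of $\kappa/h^2$ over the layers.
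\end{rmk}

\section{Korn's inequality for generative marginals}
\label{sec:korn}

A vector field with no strain is an infinitesimal rigid motion.
Korn's inequality from linear elasticity is the stable form of this statement.
Its constant depends on the underlying measure: a thin rod can bend with little strain, and two distant clusters can rotate independently.
The marginals of a regular decoder behave like neither.

\begin{thm}[\textbf{Dimension-free Korn inequality}]
\label{thm:korn}
There are $L_0$ and $C$, depending only on $K$, with the following property.
Let $p_i$ be a decoder marginal of a $K$-regular model with $L\ge L_0$.
Let $w:\R^d\to\R^d$ be smooth, with bounded first and second derivatives.
Then
\begin{equation}
\Var_{p_i}(\nabla w)\le C\,\E_{p_i}\|\Sym\nabla w\|_F^2
\qquad\text{and}\qquad
\E_{p_i}|w-r|^2\le C\,\E_{p_i}\|\Sym\nabla w\|_F^2,
\label{eq:korn}
\end{equation}
where $r$ is the affine map with $\nabla r=\E_{p_i}\nabla w$ and $\E_{p_i}r=\E_{p_i}w$.
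\end{thm}

\begin{rmk}[\textbf{From short windows to the marginal}]
The usual route to a weighted Korn inequality passes through a bound on $\nabla^2\log p_i$, which our assumptions do not supply.
Instead, we condition on the state a short time $\theta$ earlier.
The conditional law is the image of a Gaussian under a map that is linear up to a relative error $O(\theta)$.
The Gaussian Korn inequality therefore holds for it with an error $O(\theta^2)\|\nabla w\|_2^2$.
Removing the conditioning costs a factor $O(1/\theta)$.
The remaining error is $O(\theta)\|\nabla w\|_2^2$, which can be absorbed for a small constant $\theta$.
\end{rmk}

\section{Finitely deep hierarchical VAE}
\label{sec:depth}

The marginals of a diffusion move with half the difference between its forward and backward drifts.
This is the current velocity of \citet{nelson1967}.
By the last two sections, a small deficit forces this velocity to be nearly affine, and affine flows preserve Gaussians.

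\begin{thm}[\textbf{Rigidity}]
\label{thm:main}
There is a constant $C=C(K)$ such that, for all $d,L\ge1$, every data density $q$ and every $K$-regular model,
\begin{equation}
\Delta=\KL(Q\|P)\ \ge\ \frac{\gW^2(q)}{C\,L}-\frac{d}{L^2}.
\label{eq:main}
\end{equation}
Similarly, $\KL(P\|Q)\ge\gW^2(p_L)/(CL)-d/L^2$.
\end{thm}

In particular, if $\gW^2(q)\ge\delta d$, then $\Delta\ge\delta d/(2CL)$ for all $L\ge2C/\delta$.
This threshold on $L$ does not depend on the dimension.

\begin{rmk}[\textbf{Rate of consistency}]
Let $q$ be the terminal density of a generative SDE, and let $\gE^\infty$ use the optimal inference SDE, so that $\gE^\infty=\log q$.
Then $\Delta=\E_q[\gE^\infty-\gE^L]$.
Unless $q$ is Gaussian, no sequence of $K$-regular discretizations can make this quantity $o(1/L)$.
Higher-order formulas for the Gaussian means do not raise the order of the ELBO.
\end{rmk}

\begin{rmk}[\textbf{Variational gap}]
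Taking $q=p_L$ removes the modeling error from \eqref{eq:deficit}.
So on its own samples, every regular model has an average variational gap of at least $\gW^2(p_L)/(CL)-d/L^2$.
\end{rmk}

\begin{rmk}[\textbf{Samplers}]
The second inequality concerns samplers for unnormalized densities that learn both drifts by minimizing $\KL(P\|Q)$; see \citet{richter2024}.
The same depth is needed to make that objective small while producing non-Gaussian samples.
\end{rmk}

\subsection{Depth and dimension trade-off}

The order $d/L$ is attained by the Euler--Maruyama scheme.
Let $\gamma$ be the standard normal density on $\R$.
Fix a nonzero, smooth, compactly supported function $\varphi>-1$ with $\int\varphi\gamma=0$.

\begin{thm}[\textbf{Sharp depth}]
\label{thm:sharp}
Let $q=\big((1+\varphi)\gamma\big)^{\otimes d}$.
There is $K_0=K_0(\varphi)$ such that, for every $K\ge K_0$ and all $d,L\ge1$,
\[
c_1\,\frac dL\ \le\ \inf_{K\text{-regular models}}\Delta\ \le\ c_2\,\frac dL,
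\]
where $c_1,c_2>0$ depend only on $\varphi$ and $K$.
Hence the least depth that achieves a deficit $\varepsilon\le1$ is $\Theta(d/\varepsilon)$.
\end{thm}

The upper bound uses drifts that act on each coordinate separately.
For these data, coupling the coordinates gains at most a constant factor.

\subsection{Role of the assumptions}

Some regularity is necessary.
Let $d=L=1$, and let the data be $y=G+\operatorname{sign}G$.
Use the standard normal prior, the encoder mean $y-(1-\eta)\operatorname{sign}y$, the decoder mean $x+(1-\eta)\operatorname{sign}x$, and a common noise level $\sigma$.
Under $Q$ we have $x=G+\eta\operatorname{sign}G+\sigma\epsilon$, and
\[
\Delta=\tfrac12\E[x^2-G^2]+\tfrac12\E[\xi^2-\epsilon^2].
\]
Here $\xi=-\epsilon$ unless $|\epsilon|\ge\eta/\sigma$, and always $|\xi|\le|\epsilon|+2/\sigma$.
Letting $\sigma\to0$ and then $\eta\to0$ gives $\Delta\to0$, although the data are not Gaussian.

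Position-independent noise also matters.
For a fixed linear encoder, \citet{reeves2025} show that a decoder with position-dependent covariances reduces the discretization loss to order $L^{-2}$.

\section{Related work}

\paragraph{Discretization with a fixed inference process}
\citet{chen2023} bound the divergence between path laws by Girsanov's theorem.
They also show that it is at least of order $d/L$ for a particular discretization of critically damped Langevin noising with Gaussian data.
\citet{benton2024} obtain upper bounds nearly linear in $d$ without smoothness.
\citet{reeves2025} compute the loss exactly for the Gaussian channel, and their formula is additive over independent coordinates.
These results fix the inference process.
Theorem~\ref{thm:main} holds after optimizing over it, and we know of no earlier lower bound that grows with $d$ in that setting.
The query lower bound of \citet{xun2026} concerns a different task, sampling from a score oracle.

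\paragraph{Learned inference processes}
\citet{zhang2021} train both drifts through a discretized objective, and \citet{chen2022} train Schr\"odinger bridges by likelihood.
Our bound applies to Gaussian discretizations of such pairs whenever Definition~\ref{def:regular} holds.
Encoders that condition every layer on the data point, as in \citet{bartosh2024}, are not covered.

\paragraph{Rigidity of VAEs}
The closest conceptual predecessor is \citet{shekhovtsov2022}.
Using a theorem of \citet{arnold1991}, they show that an exactly tight VAE with exponential family layers is a generalized linear model.
The observation that opens Section~\ref{sec:strain} is an instance of this.
Their approximate version treats one layer on a finite space, with conditional probabilities bounded below.
They point out that in continuous space the nearly deterministic VAEs of \citet{dai2019} escape the conclusion.
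Theorem~\ref{thm:main} is a stability result on $\R^d$ with the optimal dependence on depth and dimension.

\paragraph{Korn inequalities and time reversal}
\citet{carrapatoso2022} prove Korn inequalities for measures $e^{-\phi}$ under a Poincar\'e inequality and bounds on $\nabla^2\phi$.
They also give the Gaussian constant $4$ that we use.
Theorem~\ref{thm:korn} assumes nothing about derivatives of the density.
Its proof uses a discrete form of the Bismut formula \citep{elworthy1994}.
The last step of Theorem~\ref{thm:main} follows the entropy approach to time reversal of \citet{follmer1985}.

\section{Conclusion and Discussion}

In continuous time, a learned inference process can close the variational gap.
At depth $L$, with Lipschitz drifts and regular position-independent noise, a deficit of order $d/L$ remains on data that are far from Gaussian.
This order is sharp, so within this class no other scheme improves on the one of \citet{huang2021} by more than a constant factor on the data of Theorem~\ref{thm:sharp}.

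The result concerns the ELBO, and does not say that accurate samples need $d$ steps.
The constant produced by our proof grows at least exponentially with $K$, so the theorem describes scaling in $d$ and $L$ and is not a numerical estimate for trained models.
We do not know whether the Lipschitz assumption on the inference drift can be dropped, or whether the term $d/L^2$ in \eqref{eq:main} is needed.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et~al.(2008)]{ags2008} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem[Arnold and Strauss(1991)]{arnold1991} B.~C. Arnold and D.~J. Strauss. Bivariate distributions with conditionals in prescribed exponential families. \emph{J. R. Stat. Soc. B}, 53, 1991.
\bibitem[Bartosh et~al.(2024)]{bartosh2024} G.~Bartosh, D.~Vetrov, and C.~A. Naesseth. Neural flow diffusion models: Learnable forward process for improved diffusion modelling. \emph{NeurIPS}, 2024.
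\bibitem[Benton et~al.(2024)]{benton2024} J.~Benton, V.~De~Bortoli, A.~Doucet, and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem[Carrapatoso et~al.(2022)]{carrapatoso2022} K.~Carrapatoso, J.~Dolbeault, F.~H\'erau, S.~Mischler, and C.~Mouhot. Weighted Korn and Poincar\'e--Korn inequalities in the Euclidean space and associated operators. \emph{Arch. Ration. Mech. Anal.}, 243, 2022.
\bibitem[Chen et~al.(2023)]{chen2023} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim, and A.~R. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. \emph{ICLR}, 2023.
\bibitem[Chen et~al.(2022)]{chen2022} T.~Chen, G.-H. Liu, and E.~A. Theodorou. Likelihood training of Schr\"odinger bridge using forward-backward SDEs theory. \emph{ICLR}, 2022.
\bibitem[Dai and Wipf(2019)]{dai2019} B.~Dai and D.~Wipf. Diagnosing and enhancing VAE models. \emph{ICLR}, 2019.
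\bibitem[Elworthy and Li(1994)]{elworthy1994} K.~D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.}, 125, 1994.
\bibitem[F\"ollmer(1985)]{follmer1985} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}. Springer, 1985.
\bibitem[Ho et~al.(2020)]{ho2020} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Huang et~al.(2021)]{huang2021} C.-W. Huang, J.~H. Lim, and A.~Courville. A variational perspective on diffusion-based generative models and score matching. \emph{NeurIPS}, 2021. arXiv:2106.02808.
\bibitem[L\'eonard(2012)]{leonard2012} C.~L\'eonard. Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}. Springer, 2012.
\bibitem[Nelson(1967)]{nelson1967} E.~Nelson. \emph{Dynamical Theories of Brownian Motion}. Princeton University Press, 1967.
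\bibitem[Nualart(2006)]{nualart2006} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2nd edition, 2006.
\bibitem[Reeves and Pfister(2025)]{reeves2025} G.~Reeves and H.~D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
\bibitem[Richter and Berner(2024)]{richter2024} L.~Richter and J.~Berner. Improved sampling via learned diffusions. \emph{ICLR}, 2024.
\bibitem[Shekhovtsov et~al.(2022)]{shekhovtsov2022} A.~Shekhovtsov, D.~Schlesinger, and B.~Flach. VAE approximation error: ELBO and exponential families. \emph{ICLR}, 2022.
\bibitem[Sohl-Dickstein et~al.(2015)]{sohl2015} J.~Sohl-Dickstein, E.~Weiss, N.~Maheswaranathan, and S.~Ganguli. Deep unsupervised learning using nonequilibrium thermodynamics. \emph{ICML}, 2015.
\bibitem[Song et~al.(2021)]{song2021} Y.~Song, J.~Sohl-Dickstein, D.~P. Kingma, A.~Kumar, S.~Ermon, and B.~Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
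\bibitem[Talagrand(1996)]{talagrand1996} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.
\bibitem[Xun and Price(2026)]{xun2026} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem[Zhang and Chen(2021)]{zhang2021} Q.~Zhang and Y.~Chen. Diffusion normalizing flow. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix

\section{Gaussian tools}
\label{app:tools}

We use five standard facts.

\begin{enumerate}
\item[(F1)] If $p$ is the law of an $\ell$-Lipschitz function of a standard normal vector, then
\[
\Var_pf\le\ell^2\,\E_p|\nabla f|^2
\qquad\text{and}\qquad
W_2^2(\rho,p)\le2\ell^2\,\KL(\rho\|p)
\]
for all smooth Lipschitz $f$ and all laws $\rho$.
These are the images of the Gaussian Poincar\'e inequality and of the inequality of \citet{talagrand1996}.

\item[(F2)] For a Lipschitz field $U:\R^d\to\R^d$ evaluated at $G$ \citep[Section~1.3]{nualart2006},
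\[
\E(G\cdot U-\dv U)^2=\E|U|^2+\E\tr(\nabla U\nabla U)\le\E|U|^2+\E\|\nabla U\|_F^2 .
\]

\item[(F3)] If $\xi$ is square integrable, $H$ is symmetric with $|H|\le1/4$, and $u\in\R^d$, then
\[
\E[\xi^\top H\xi-\tr H+u\cdot\xi]\le\KL\big(\law(\xi)\,\|\,\gN(0,I)\big)+2\|H\|_F^2+|u|^2 .
\]
This is the Gibbs variational inequality.
After diagonalizing $H$, the Gaussian log-moment generating function is a sum of terms $-\lambda_j-\frac12\log(1-2\lambda_j)+u_j^2/(2-4\lambda_j)$, each at most $2\lambda_j^2+u_j^2$.

\item[(F4)] Let $R'$ be the joint law of an initial value and an independent Brownian motion $B$, and let $\KL(R\|R')<\infty$.
Then there is an adapted process $u$ such that $B_t-\int_0^tu_s\dd s$ is a Brownian motion under $R$, and $\frac12\E_R\int|u_t|^2\dd t\le\KL(R\|R')$ \citep{follmer1985,leonard2012}.

\item[(F5)] If a weakly continuous curve $(\nu_t)_{t\in[0,1]}$ of laws with finite second moments solves $\partial_t\nu_t+\dv(\nu_tv_t)=0$ in the sense of distributions, then $W_2^2(\nu_0,\nu_1)\le\int_0^1\E_{\nu_t}|v_t|^2\dd t$ \citep[Theorem~8.3.1]{ags2008}.
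\end{enumerate}

\begin{lem}[\textbf{Smoothing}]
\label{lem:smooth}
For bounded scalar $f$, we have $(Sf)^2+h|\nabla Sf|^2\le S(f^2)$.
If $g:\R^d\to\R^d$ is $\ell$-Lipschitz, then so is $Sg$, and
\[
|Sg-g|\le\ell\sqrt{hd},\qquad
\|\nabla Sg(z)-\nabla Sg(z')\|_F\le\ell h^{-1/2}|z-z'|.
\]
\end{lem}

\begin{proof}
We have $\sqrt h\,\partial_kSf(z)=\E[G_kf(z+\sqrt hG)]$.
The first claim is therefore Bessel's inequality for the orthonormal system $1,G_1,\dots,G_d$.
For a unit vector $u$, apply it to each component of $\partial_ug$ and sum:
\[
h\|\partial_u\nabla Sg\|_F^2=h\|\nabla S(\partial_ug)\|_F^2\le S(|\partial_ug|^2)\le\ell^2 .
\]
This gives the last claim, and the others are immediate.
\end{proof}

\begin{lem}[\textbf{Gaussian Korn inequality with a parameter}]
\label{lem:gkorn}
Let $G\in\R^d$ and $G'$ be independent standard normal vectors, and let $V(G,G')\in\R^d$ be smooth and Lipschitz.
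Then
\[
\Var(\nabla_GV)\le4\|\Sym\nabla_GV\|_2^2+\|\nabla_{G'}V\|_2^2 .
\]
\end{lem}

\begin{proof}
Fix $G'$, and let $U$ be $V$ minus its Hermite components of degrees $0$ and $1$ in $G$.
Then $\nabla U=\nabla_GV-\E_G\nabla_GV$, and $\E|U|^2\le\frac12\E\|\nabla U\|_F^2$ because only degrees at least $2$ remain.
Since $\tr(A^2)=2\|\Sym A\|_F^2-\|A\|_F^2$, (F2) gives
\[
0\le2\E\|\Sym\nabla U\|_F^2-\tfrac12\E\|\nabla U\|_F^2 .
\]
Hence $\E\Var(\nabla_GV\mid G')\le4\|\Sym\nabla_GV\|_2^2$.

The conditional mean is $\E_G\nabla_GV=\E_G[VG^\top]$.
By the Poincar\'e inequality in $G'$ and Bessel's inequality in $G$, its variance is at most
\[
\sum_l\E\big\|\E_G[(\partial_{G'_l}V)G^\top]\big\|_F^2\le\sum_l\E|\partial_{G'_l}V|^2 .
\]
The law of total variance concludes the proof.
\end{proof}

\section{Proofs}
\label{app:proofs}

\subsection{Strain bound}

\begin{proof}[Proof of Theorem~\ref{thm:strain}]
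Put $g=\mu-Sb$, so that $w=Sg$.
The claims after \eqref{eq:strain} follow from Lemma~\ref{lem:smooth}.
For \eqref{eq:strain}, assume $\kappa<\infty$ and define
\[
m(z)=z+h\mu(z),\qquad N=\Sym\nabla w,\qquad M=(SN)\circ m,\qquad A=\|N(y)\|_2 .
\]
The matrix field $M$ is symmetric and Lipschitz, with $|M|\le2K$.
Below, $M$ and its row-wise divergence $\dv M$ are evaluated at $x$.
The decoder residual is
\begin{equation}
\xi:=h^{-1/2}\big(y-m(x)\big)=-\epsilon-\sqrt h\,\big(\mu(x)+b(y)\big).
\label{eq:xi}
\end{equation}
Set $\beta=b(y)-b(x)$.
Since $\|x-y\|_2\le C\sqrt{hd}$, we have $\|\beta\|_2\le C\sqrt{hd}$.

By (F1), applied conditionally on $x$, there is a standard normal vector $G$ independent of $x$ with $\|\xi-G\|_2^2\le2\kappa$.
Let $y'=m(x)+\sqrt hG$.
Then $M=\E[N(y')\mid x]$, and by \eqref{eq:tame},
\begin{equation}
\|y-y'\|_2\le\sqrt{2h\kappa},\qquad\|N(y)-N(y')\|_2\le C\sqrt\kappa .
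\label{eq:couple}
\end{equation}
Lemma~\ref{lem:smooth}, applied to the entries of $N$, now gives
\begin{equation}
\|M\|_2^2+h\|\nabla M\|_2^2\le(1+hK)^2\|N(y')\|_2^2\le C(A^2+\kappa).
\label{eq:Mnorm}
\end{equation}

\emph{Step 1: an exact identity.}
With $y$ fixed, $\partial x/\partial\epsilon=\sqrt hI$ and $\partial\xi/\partial\epsilon=-I-h\nabla\mu(x)$ almost everywhere.
Gaussian integration by parts in $\epsilon$ gives
\[
\E[\xi^\top M\epsilon]=-\E\tr M-h\,\E\langle\nabla\mu(x),M\rangle+\sqrt h\,\E[\xi\cdot\dv M].
\]
Substitute $\epsilon=-\xi-\sqrt h(\mu(x)+b(x))-\sqrt h\beta$ from \eqref{eq:xi} on the left.
With $u=\sqrt h\,[M(\mu(x)+b(x))+\dv M]$, which is a function of $x$, we obtain
\begin{equation}
h\,\E\langle\nabla\mu(x),M\rangle-\sqrt h\,\E[\xi^\top M\beta]
=\E[\xi^\top M\xi-\tr M+u\cdot\xi]=:\Gamma .
\label{eq:identity}
\end{equation}

\emph{Step 2: a lower bound on $\Gamma$.}
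By Cauchy--Schwarz and \eqref{eq:couple},
\[
\big|\E[\xi^\top M\beta]-\E[G^\top M(b(y')-b(x))]\big|
\le C\|\xi-G\|_2\|\beta\|_2+C\|G\|_2\|y-y'\|_2\le C\sqrt{h\kappa d}.
\]
Integration by parts in $G$ and the symmetry of $M$ give
\[
\E[G^\top M(b(y')-b(x))]=\sqrt h\,\E\langle(\nabla Sb)(m(x)),M\rangle .
\]
By Lemma~\ref{lem:smooth}, $\|(\nabla Sb)(m(x))-(\nabla Sb)(x)\|_2\le C\sqrt{hd}$.
Combining these estimates with \eqref{eq:Mnorm},
\[
\big|\Gamma/h-\E\langle\nabla g(x),M\rangle\big|\le C\big(\sqrt{\kappa d}+A\sqrt{hd}\big).
\]
Next, $\E\langle\nabla g(x),M\rangle=\E\langle\nabla g(x),N(y')\rangle$.
Since $\|\nabla g\|_F\le2K\sqrt d$, replacing $y'$ by $y$ changes this by at most $C\sqrt{\kappa d}$.
Finally, $x$ is Gaussian given $y$, so
\[
\E\langle\nabla g(x),N(y)\rangle=\E\langle\nabla w(y+hb(y)),N(y)\rangle\ge A^2-CA\sqrt{hd},
\]
by \eqref{eq:tame} and the identity $\langle\nabla w,N\rangle=\|N\|_F^2$.
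Using $CA\sqrt{hd}\le A^2/2+C^2hd/2$, we conclude that
\begin{equation}
\Gamma/h\ge A^2/2-C\big(\sqrt{\kappa d}+hd\big).
\label{eq:lower}
\end{equation}

\emph{Step 3: an upper bound on $\Gamma$.}
By \eqref{eq:xi},
\[
u=-\big(M\epsilon-\sqrt h\dv M\big)-M\xi-\sqrt h\,M\beta .
\]
Apply (F2) to each row of $M$, as a function of $\epsilon$ with $y$ fixed.
This bounds $\|M\epsilon-\sqrt h\dv M\|_2^2$ by the left side of \eqref{eq:Mnorm}.
Also $\|M\xi\|_2\le\|MG\|_2+C\sqrt\kappa=\|M\|_2+C\sqrt\kappa$, because $G$ is independent of $x$.
Hence $\|u\|_2^2\le C(A^2+\kappa+hd)$.

For $0<\tau\le1/(8K)$, apply (F3) conditionally on $x$, with the matrix $\tau M$ and the vector $\tau u$:
\begin{equation}
\tau\,\Gamma\le\kappa+C_1\tau^2(A^2+\kappa+hd),
\label{eq:upper}
\end{equation}
where $C_1=C_1(K)$.
Take $\tau=h\min\{1/(8K),1/(4C_1)\}$, divide \eqref{eq:upper} by $\tau h$, and compare with \eqref{eq:lower}.
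This gives
\[
A^2/4\le C\big(\kappa/h^2+\sqrt{\kappa d}+hd\big).
\]
Since $\sqrt{\kappa d}\le\kappa/h^2+h^2d$, the bound \eqref{eq:strain} follows.
\end{proof}

\subsection{Korn inequality}

It is convenient to generate the prior by $L$ additional layers.
Set $X_{-L}=0$, and set $\mu_j=0$ and $\sigma_j=\sigma_*$ for $-L\le j<0$.
Changing one noise vector $\xi_j$ by $z$ changes any later state by at most $e^KK\sqrt h\,|z|$.
By Cauchy--Schwarz over at most $2L$ layers, each state is a $C$-Lipschitz function of all the noise.
So (F1) gives, for every $L\ge1$ and $-L\le j\le L$,
\begin{equation}
\Var_{p_j}f\le C\,\E_{p_j}|\nabla f|^2,\qquad W_2^2(\rho,p_j)\le C\,\KL(\rho\|p_j).
\label{eq:functional}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:korn}]
The second inequality in \eqref{eq:korn} follows from the first by applying \eqref{eq:functional} to the components of $w-r$.
To prove the first, we may assume that the drifts are smooth.
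Indeed, their mollifications are $K$-Lipschitz, the corresponding marginals converge weakly, and $\nabla w$ is bounded and continuous.

Write $H=\nabla w(X_i)$.
Subtracting a skew-symmetric linear map from $w$ changes neither side of the inequality.
We may therefore assume that $\E H$ is symmetric, so that
\begin{equation}
\|H\|_2^2\le\Var H+\|\Sym H\|_2^2 .
\label{eq:center}
\end{equation}
Fix $1\le n\le L$, and put $\theta=nh$ and $k=i-n$.
For $k\le j\le l\le i$, let
\[
J_{j,l}=\partial X_l/\partial X_j=\big(I+h\nabla\mu_{l-1}(X_{l-1})\big)\cdots\big(I+h\nabla\mu_j(X_j)\big).
\]
Then $|J_{j,l}-I|\le e^{K\theta}-1\le C\theta$, and $\partial X_i/\partial\xi_j=\sqrt h\,J_{j+1,i}\sigma_j$.

\emph{Step 1: a conditional Korn inequality.}
Fix $X_k$, and view $X_i$ as a function of $\zeta=(\xi_k,\dots,\xi_{i-1})$.
Its Jacobian is $\sqrt\theta(\Lambda+\Xi)$, with the block rows
\[
\Lambda=n^{-1/2}(\sigma_j)_{k\le j<i},\qquad
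\Xi=n^{-1/2}\big((J_{j+1,i}-I)\sigma_j\big)_{k\le j<i}.
\]
The matrix $\Lambda$ is deterministic, and $|\Xi|\le C\theta$.
The symmetric matrix $B=(\Lambda\Lambda^\top)^{1/2}$ satisfies $|B|,|B^{-1}|\le K$.
Choose orthonormal coordinates $\zeta=(G,G')$ in which $\Lambda=(B,0)$, and write $\Xi=(\Xi_1,\Xi_2)$.
The field $V=\theta^{-1/2}B\,w(X_i)$ satisfies
\[
\nabla_GV=BHB+BH\Xi_1,\qquad\nabla_{G'}V=BH\Xi_2 .
\]
We have $\Sym(BHB)=B(\Sym H)B$ and $\|BH\Xi\|_F\le C\theta\|H\|_F$.
Apply Lemma~\ref{lem:gkorn} and average over $X_k$ to get
\begin{equation}
\E\Var(H\mid X_k)\le C\|\Sym H\|_2^2+C\theta^2\|H\|_2^2 .
\label{eq:local}
\end{equation}

\emph{Step 2: removing the conditioning.}
Let $f$ be an entry of $\nabla w$, and let $F(z)=\E[f(X_i)\mid X_k=z]$.
For a unit vector $u$ and each $k\le j<i$,
\[
J_{k,i}u=\frac{\partial X_i}{\partial\xi_j}\,h^{-1/2}\sigma_j^{-1}J_{k,j+1}u .
\]
The matrix $J_{k,j+1}$ depends only on $X_k,\dots,X_j$.
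Integrate by parts in $\xi_j$ and average over $j$:
\[
\partial_uF(z)=\E[f(X_i)\,\Omega\mid X_k=z],\qquad
\Omega=\frac1{n\sqrt h}\sum_{j=k}^{i-1}\xi_j\cdot\sigma_j^{-1}J_{k,j+1}u .
\]
The summands are martingale differences.
So $\Omega$ has conditional mean $0$ and conditional variance at most $C/\theta$.
By Cauchy--Schwarz,
\[
|\nabla F(z)|^2\le(C/\theta)\Var(f(X_i)\mid X_k=z).
\]
Apply \eqref{eq:functional} to $F$ under $p_k$, use the law of total variance, and sum over the entries:
\begin{equation}
\Var H\le(C/\theta)\,\E\Var(H\mid X_k).
\label{eq:global}
\end{equation}

\emph{Step 3: absorption.}
By \eqref{eq:center}--\eqref{eq:global}, there is $C_2=C_2(K)\ge1$ with
\[
\Var H\le(C_2/\theta)\|\Sym H\|_2^2+C_2\theta\Var H .
\]
If $L\ge L_0:=4C_2$, we can choose $n$ so that $1/(4C_2)\le\theta\le1/(2C_2)$.
Then $\Var H\le8C_2^2\|\Sym H\|_2^2$.
\end{proof}

\subsection{Rigidity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
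Let $(R,R')$ be either $(Q,P)$ or $(P,Q)$, and assume that $D=\KL(R\|R')$ is finite.
Expectations are under $R$, and $\rho_i$ is the law of $X_i$ under $R$.
Both claims say that
\begin{equation}
\gW^2(\rho_L)\le C(LD+d/L).
\label{eq:goal}
\end{equation}

\emph{Step 1: equal noise in the two directions.}
Define $T_0=I$ and $T_{i+1}=T_i\hat\sigma_i\sigma_i^{-1}$.
Both $\hat\sigma_i\sigma_i^{-1}$ and its inverse are within $K^2h$ of $I$.
Hence $|T_i|,|T_i^{-1}|\le e^{K^2}$, and both $T_{i+1}T_i^{-1}$ and its inverse are within $Ch$ of $I$.

The variables $T_iX_i$ again follow a model of the form \eqref{eq:dec}--\eqref{eq:enc}.
Its decoder drift is
\[
z\mapsto h^{-1}(T_{i+1}T_i^{-1}-I)z+T_{i+1}\mu_i(T_i^{-1}z),
\]
and its encoder drift is obtained by exchanging $T_i$ with $T_{i+1}$ and replacing $\mu_i$ by $b_i$.
This model is $C$-regular, and its two noise matrices $T_{i+1}\sigma_i$ and $T_i\hat\sigma_i$ coincide.
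The divergence $D$ is unchanged, and $\gW(\rho_L)$ changes by a factor of at most $e^{K^2}$.
After enlarging $K$, we may assume that $\hat\sigma_i=\sigma_i$.

\emph{Step 2: moments.}
We have
\begin{equation}
W_2^2(\rho_i,p_i)\le CD .
\label{eq:transfer}
\end{equation}
For $R=Q$ this follows from \eqref{eq:functional} and data processing, and for $R=P$ it is trivial.
The discrete Gr\"onwall inequality gives $\E_P|X_i|^2\le Cd$, so $\E|X_i|^2\le C(d+D)$.
Since $\gW^2(\rho_L)\le\E|X_L|^2$, this proves \eqref{eq:goal} when $D\ge d$, or when $L$ is below any given function of $K$.

So assume that $D\le d$, and that $L$ is large enough for the use of Theorem~\ref{thm:korn} below.
Then
\begin{equation}
\|\mu_i(X_i)\|_2+\|b_i(X_{i+1})\|_2\le C\sqrt d,\qquad\|X_{i+1}-X_i\|_2\le C\sqrt{hd}.
\label{eq:moments}
\end{equation}

\emph{Step 3: each layer has a nearly affine velocity.}
For layer $i$, set
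\[
(x,y,\mu,b)=
\begin{cases}
(X_i,X_{i+1},\mu_i,b_i)&\text{if }R=Q,\\
(X_{i+1},X_i,b_i,\mu_i)&\text{if }R=P,
\end{cases}
\]
and let $\kappa_i=\E\,\KL\big(R(y\mid x)\,\|\,R'(y\mid x)\big)$.
Both measures are Markov chains in either direction, so the chain rule gives $\sum_i\kappa_i\le D$.
Put $\alpha_i=\kappa_i/h^2+D/h+hd$.
Then
\begin{equation}
h\sum_{i=0}^{L-1}\alpha_i\le2LD+d/L.
\label{eq:sum}
\end{equation}
We claim that there is an affine map $r_i$ with $|\nabla r_i|\le C$ and
\begin{equation}
\E\big|\mu_i(X_i)-b_i(X_{i+1})-r_i(X_i)\big|^2\le C\alpha_i .
\label{eq:affine}
\end{equation}

Multiplying all the states by $\sigma_i^{-1}$ gives a $K^3$-regular model, and changes the claim only through $C$.
So we may take $\sigma_i=I$.
By \eqref{eq:moments}, Theorem~\ref{thm:strain} applies.
Let $w$ be its vector field, and let $j\in\{i,i+1\}$ be the index with $y=X_j$.
By \eqref{eq:strain}, \eqref{eq:tame} and \eqref{eq:transfer},
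\[
\E_{p_j}\|\Sym\nabla w\|_F^2\le2\,\E_{\rho_j}\|\Sym\nabla w\|_F^2+\frac Ch\,W_2^2(\rho_j,p_j)\le C\alpha_i .
\]
Theorem~\ref{thm:korn} gives an affine map $r$ with $|\nabla r|\le C$ and $\E_{p_j}|w-r|^2\le C\alpha_i$.
The field $w-r$ is $C$-Lipschitz, so \eqref{eq:transfer} gives the same bound under $\rho_j$.
Finally, $|w-(\mu-b)|\le C\sqrt{hd}$ and $\|x-y\|_2\le C\sqrt{hd}$.
This proves \eqref{eq:affine}, with $r_i=r$ if $R=Q$ and $r_i=-r$ if $R=P$.

\emph{Step 4: transporting the marginals.}
Extend the chain to a path $(\bar X_t)_{t\in[0,1]}$ with $\bar X_{ih}=X_i$.
On each interval $[ih,(i+1)h]$, interpolate linearly and add $\sigma_i$ times an independent Brownian bridge.
The bridges have the same law under $P$ and $Q$, so the divergence between the path laws is still $D$.

On this interval, the path under $P$ has forward drift $\mu_i(X_i)$.
Under $Q$ it has drift $b_i(X_{i+1})$ in reversed time.
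Both have noise matrix $\sigma_i$.
By (F4), the equation that defines $R'$ also holds under $R$ after adding a drift $\sigma_iu_t$, where $\E\int_0^1|u_t|^2\dd t\le2D$.

We can thus apply It\^o's formula under $R$ in both directions of time.
Let $u^+$ and $u^-$ be the added forward and backward drifts, one of which is $u$ and the other $0$.
For $f\in C_c^\infty(\R^d)$ and almost every $t$ in the interval,
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\E f(\bar X_t)
&=\phantom{-}\E\big[\nabla f(\bar X_t)\cdot(\mu_i(X_i)+\sigma_iu_t^+)\big]+\tfrac12\E\langle\sigma_i\sigma_i^\top,\nabla^2f(\bar X_t)\rangle,\\
\tfrac{\mathrm d}{\mathrm dt}\E f(\bar X_t)
&=-\E\big[\nabla f(\bar X_t)\cdot(b_i(X_{i+1})+\sigma_iu_t^-)\big]-\tfrac12\E\langle\sigma_i\sigma_i^\top,\nabla^2f(\bar X_t)\rangle .
\end{align*}
Averaging cancels the second-order terms.
So the law of $\bar X_t$ solves the continuity equation with velocity $\E[V_t\mid\bar X_t]$, where
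\[
V_t=\tfrac12\big(\mu_i(X_i)-b_i(X_{i+1})+\sigma_i(u_t^+-u_t^-)\big).
\]

Let $\Phi_t$ be the flow of the field that equals $r_i/2$ on the $i$th interval.
Each $\Phi_t$ is affine, with $|\nabla\Phi_t|,|(\nabla\Phi_t)^{-1}|\le C$.
The law $\nu_t$ of $Z_t=\Phi_t^{-1}(\bar X_t)$ solves the continuity equation with velocity
\[
(\nabla\Phi_t)^{-1}\,\E\big[V_t-\tfrac12r_i(\bar X_t)\,\big|\,Z_t\big].
\]
Since $\E|\bar X_t-X_i|^2\le Chd$, (F5) together with \eqref{eq:sum} and \eqref{eq:affine} gives
\[
W_2^2(\nu_0,\nu_1)\le C\Big(h\sum_i\alpha_i+D+hd\Big)\le C(LD+d/L).
\]
Now $\nu_0=\rho_0$, the image of $\nu_1$ under $\Phi_1$ is $\rho_L$, and the image of $p_0$ under $\Phi_1$ is Gaussian.
Therefore
\[
\gW(\rho_L)\le C\,W_2(\nu_1,p_0)\le C\big(W_2(\nu_1,\nu_0)+W_2(\rho_0,p_0)\big),
\]
and \eqref{eq:goal} follows from \eqref{eq:transfer}.
\end{proof}

\subsection{Sharp depth}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
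Write $q_1=(1+\varphi)\gamma$.

\emph{Lower bound.}
The Gaussian laws, including point masses, form a weakly closed set that does not contain $q_1$.
So $\omega=\gW^2(q_1)>0$, and \eqref{eq:marginals} gives $\gW^2(q)\ge\omega d$.
With $C$ from Theorem~\ref{thm:main}, we get $\Delta\ge\omega d/(2CL)$ for $L\ge L_1:=2C/\omega$.

Suppose that $L<L_1$, and let $\tau^2=1/(K^2L_1)$.
Because of the last decoder step, each coordinate marginal of $p_L$ lies in the set $\mathcal C$ of laws of the form $\nu*\gN(0,\tau^2)$.
This set is weakly closed, since convergence of the convolutions makes the laws $\nu$ tight.
Its members have real-analytic densities.
The density $q_1$ is not analytic, because it agrees with $\gamma$ outside a compact set but not everywhere.
Hence $\omega'=\inf_{\pi\in\mathcal C}W_2^2(q_1,\pi)>0$.
By \eqref{eq:deficit} and \eqref{eq:functional},
\[
\Delta\ge\KL(q\|p_L)\ge W_2^2(q,p_L)/C\ge\omega'd/C\ge\omega'd/(CL).
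\]

\emph{Upper bound.}
Deficits add over products, and a product of $K$-regular one-dimensional models is $K$-regular.
So it suffices to treat $d=1$.
The constants in this part depend only on $\varphi$.
For $t\in[0,1]$, define
\[
\pi_t=(1+t\varphi)\gamma,\qquad\psi=\log\pi_t,\qquad
v(z,t)=-\frac1{\pi_t(z)}\int_{-\infty}^z\varphi\gamma .
\]
With primes denoting spatial derivatives, $\partial_t\psi=-v'-v\psi'$.
Set $\sigma=1$, $\mu=v+\psi'/2$ and $a=\psi'$, so that $b=-\mu+a=-v+\psi'/2$.
Both $v$ and $\psi-\log\gamma$ are smooth in $(z,t)$ and vanish for $z$ outside a fixed compact set.
Hence the Euler--Maruyama model with prior $\gamma$ is $K_0$-regular for some $K_0=K_0(\varphi)$.

Since $\pi_0=\gamma$ and $\pi_1=q_1$, the log-density ratio $\log(\mathrm{d}Q/\mathrm{d}P)$ is the sum over the layers of
\[
\ell_i=\psi(y,t+h)-\psi(x,t)+\tfrac12(\xi^2-\epsilon^2),
\qquad(x,y,t)=(X_i,X_{i+1},ih).
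\]
By \eqref{eq:xi} and integration by parts,
\[
\tfrac12\E[\xi^2-\epsilon^2\mid y]=h\,\E\big[\mu_i'(x)+\tfrac12(\mu_i(x)+b_i(y))^2\,\big|\,y\big].
\]
Given $y$, the variable $x$ is the value at time $h$ of a Brownian motion started at $y$ with constant drift $b_i(y)=O(1+|y|)$.
Expanding by Dynkin's formula gives
\[
\E[\ell_i\mid y]=h\Big(\partial_t\psi-b\psi'-\tfrac12\psi''+\mu'+\tfrac12(\psi')^2\Big)(y,t)+O\big(h^2(1+y^2)\big).
\]
The bracket equals $\partial_t\psi+v\psi'+v'=0$.
The second moments of the encoder chain are bounded uniformly in $i$ and $L$.
Summing over the layers gives $\Delta=O(Lh^2)=O(1/L)$.
\end{proof}

\end{document}
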